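\documentclass[twoside,11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\nex}{n_{\mathrm{ex}}}
\newcommand{\nap}{n_{\mathrm{ap}}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Soft clipping under skewed noise]{Component-Wise Soft Clipping under Skewed Noise: Implicit Regularizer and Sharp Sample Complexity in a Quadratically Parameterized Model}
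\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Soft clipping perturbs stochastic gradient descent (SGD) by a term of second order in the step size. We show that this term can decide which solution is found, however small the steps are. We study least squares for the model $\sum_{j=1}^d x_jw_j^2$ with bounded, centered label noise and step sizes $\beta/\sqrt{k}$. With probability tending to one as $\beta\to0$, a component-wise scheme converges to the interpolant that minimizes an explicit weighted $\ell_1+\ell_{3/2}$ penalty, provided that this penalty is convex and has a unique minimizer. The $\ell_{3/2}$ term is absent for SGD and for hard clipping.

For independent, bounded, positively skewed features and at least $\ln^2 d$ samples, we determine up to constants the sample sizes at which this limit recovers a sparse target with equal non-zero entries. Suppose that the noise is positively skewed, the target is a coordinate unit vector and the clipping level is $d^{-1/2}$. Then hard clipping recovers the target exactly from $\cO(\ln d)$ samples. Standard soft clipping needs order $d$ samples for this, and order $d^{2/3}$ to improve on the zero predictor by a constant factor. With corrupted labels, a feature density and $d^{4/5}$ samples, the ranking is reversed: the test error is $\cO(d^{-1/5}\ln^2 d)$ for soft clipping and at least of order $1/\ln d$ for SGD and hard clipping.
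\end{abstract}

\maketitle

\section{Introduction}
This article concerns problems
\begin{align*}
  \min_{w\in\R^d}F(w), \qquad F(w)=\E[f(w,\xi)],
\end{align*}
that have many solutions, as happens when a model has more parameters than there are data points. The algorithm then chooses among the solutions, and its choice determines the test error.

\citet{wes} analyze a class of soft-clipping schemes that can be written as
\begin{align*}
  w_{k+1}=w_k-\alpha_k\nabla f(w_k,\xi_k)+\alpha_k^2H(\nabla f(w_k,\xi_k),\alpha_k).
\end{align*}
Their component-wise examples all have the form
\begin{align}\label{eq:scheme}
  w_{k+1}=w_k-\phi\big(\alpha_k\nabla f(w_k,\xi_k)\big),
\end{align}
with a function $\phi\colon\R\to\R$ acting on each component. Stochastic gradient descent (SGD) is the case $\phi(t)=t$. Standard soft clipping and hard clipping at a level $\gamma>0$ are given by
\begin{align}\label{eq:softhard}
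  \phi_{\mathrm{soft}}(t)=\frac{\gamma t}{\gamma+|t|},
  \qquad
  \phi_{\mathrm{hard}}(t)=\sign(t)\min(|t|,\gamma).
\end{align}
These two functions differ by a factor of at most two.

For the whole class, \citet{wes} obtain bounds on the gradient norm of the same order as for SGD. They also raise three points that such bounds cannot settle. They motivate soft clipping by its growing resemblance to SGD as $\alpha_k\to0$. They question the claim of \citet{zhang} that soft and hard clipping are equivalent. Finally, they observe less overfitting in one experiment and suggest that the differentiability of $\phi$ has a regularizing effect.

We ask whether their guarantees can be strengthened to say that, with small steps, a soft-clipping scheme finds a solution as good as that of SGD. The answer is no. In a standard model of implicit regularization with skewed data, the term $\alpha_k^2H$ can raise the sample complexity from logarithmic to polynomial in $d$. When the labels are corrupted, the same term can reduce overfitting.

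\section{Related Works}
Soft clipping by the norm of the gradient appears in \citet{zhang} and, as tamed SGD, in \citet{es}. When gradients are clipped at a fixed threshold, asymmetric noise creates a bias that can prevent convergence to a stationary point, see \citet{chen} and \citet{koloskova}. \citet{karimireddy} discuss how component-wise updates leave the span of the gradients and so lose the minimum-norm property of SGD. In these three works the update differs from SGD at first order. In \eqref{eq:scheme} the threshold on the gradient is $\gamma/\alpha_k$, so the bias vanishes, and all the schemes that we compare reach global minimizers.

Label noise makes SGD drift along the set of minimizers by $\cO(\alpha_k^2)$ per step \citep{blanc}. For the model used here, \citet{haochen} prove that SGD with label noise recovers sparse targets, and \citet{pillaud} relate a continuous-time version to a weighted Lasso. The closest earlier result is that of \citet{lwa}. They derive the small-step limit of SGD on a general manifold of minimizers. For a signed version of our model they obtain a weighted $\ell_1$ penalty and recovery of $s$-sparse targets from $\cO(s\ln d)$ samples. \citet{lwl} show that the preconditioner of Adam changes the penalty. Motivated by private training, \citet{sander} study the implicit bias of SGD with added noise and no clipping, and \citet{gollapudi} report an implicit bias of zeroth-order methods in a regime where clipping dominates. We know of no earlier result that identifies the regularizer of a soft-clipping scheme, or that separates soft from hard clipping in sample complexity as the steps vanish.

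Explicitly penalized interpolation is well understood. Adding a strictly convex term to the $\ell_1$ norm makes recovery depend on the size of the target \citep{laiyin}. Sparse interpolants of noisy labels have an error of order at least $1/\ln d$ \citep{chatterji}. For Gaussian features, minimum $\ell_p$-norm interpolants with $p\in(1,2)$ can attain polynomial rates \citep{donhauser}. Our Theorem~\ref{thm:noisy} is a counterpart of the last two results for skewed features and a data-dependent penalty.

\section{Contributions}
Our first result, Theorem~\ref{thm:select}, identifies the limit of \eqref{eq:scheme} for the model $\sum_jx_jw_j^2$ with bounded label noise. The squared weights converge to the interpolant that minimizes
\begin{align}\label{eq:R}
  R(\theta)=\sum_{j=1}^d\Big(a_j\theta_j+\tfrac23\lambda b_j\theta_j^{3/2}\Big),
\end{align}
if $R$ is convex and this interpolant is unique. The weights $a_j,b_j$ depend on the features. The number $\lambda$ is the product of the one-sided curvature of $\phi$ at zero and a measure of the skewness of the noise. It does not depend on the step size. The theorem concerns the last iterate of the discrete scheme, from any starting point without zero components, and it holds with probability close to one for sufficiently small steps $\beta/\sqrt k$.

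Our second result, Theorem~\ref{thm:clean}, gives matching upper and lower bounds on the sample complexity. It assumes independent, bounded, positively skewed features and a target with $s$ entries equal to $1/s$. With $m=s+\lambda^2$, the thresholds for exact and for approximate recovery are of order
\begin{align*}
  m\ln\Big(1+\frac dm\Big)\qquad\text{and}\qquad m\ln\Big(1+\frac{s^{1/3}d^{2/3}}{m}\Big).
\end{align*}
The lower bounds are proved for sample sizes of at least $\ln^2d$.

Theorem~\ref{thm:noisy} then gives a case in which soft clipping overfits less than SGD. Corollary~\ref{cor:sep} combines these results and shows that neither function in \eqref{eq:softhard} dominates the other. In our regime the cause is not differentiability, since the analytic arctangent and sine schemes have $\lambda=0$.

\section{Setting}
We describe the setting here and list the formal assumptions in Appendix~\ref{sec:ass}. Let $X=(x_{ij})\in\R^{n\times d}$ have rows $x_i$ and columns $X_j$, and let $y\in\R^n$. We write $w^{\odot2}$ for the component-wise square of $w$ and take
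\begin{align}\label{eq:f}
  f(w,\xi)=\tfrac14\big(\langle x_i,w^{\odot2}\rangle-y_i-\zeta\big)^2,\qquad \xi=(i,\zeta).
\end{align}
The index $i$ is uniform. The label noise $\zeta$ is independent of $i$, bounded and centered, with variance $\sigma^2>0$ (Assumption~\ref{ass:noise}). Thus $F(w)=\frac14(\rho(w^{\odot2})^2+\sigma^2)$, where $\rho(\theta)=n^{-1/2}\|X\theta-y\|$. If the set of interpolants
\begin{align*}
  \cP=\{\theta\in\R^d:\theta\ge0,\ X\theta=y\}
\end{align*}
is non-empty, then $w$ minimizes $F$ exactly when $w^{\odot2}\in\cP$.

The clipping function satisfies $|\phi(t)|\le|t|$ and $\phi(t)=t-\kappa t|t|+\cO(|t|^3)$ (Assumption~\ref{ass:phi}). We have $\kappa=1/\gamma$ for $\phi_{\mathrm{soft}}$, and $\kappa=0$ for $\phi_{\mathrm{hard}}$ and SGD; see Appendix~\ref{sec:examples}. The coefficients in \eqref{eq:R} are
\begin{align*}
  a_j=\frac1n\sum_{i=1}^nx_{ij}^2,\qquad
  b_j=\frac1n\sum_{i=1}^nx_{ij}|x_{ij}|,\qquad
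  \lambda=2\kappa\,\frac{\E[\zeta|\zeta|]}{\sigma^2}.
\end{align*}
Assumption~\ref{ass:R} asks that $\lambda b_j\ge0$ for all $j$ and that $R$ has a unique minimizer $\hth$ on $\cP$.

For the statistical results, the $x_{ij}$ are independent copies of a bounded variable $x$ with mean zero, variance one and $\E[x|x|]>0$ (Assumption~\ref{ass:design}). The mean squared error of $\theta$ on a new feature vector, relative to a target $\theta^*$, is then $\|\theta-\theta^*\|^2$. We call this the test error.

\section{Convergence Analysis}
The analysis rests on two lemmas about the relative entropy
\begin{align*}
  D(p,\theta)=\sum_{j=1}^d\Big(p_j\ln\frac{p_j}{\theta_j}-p_j+\theta_j\Big).
\end{align*}
For $\theta\in(0,\infty)^d$, let $\pi=\pi(\theta)$ be the unique minimizer of $D(\cdot,\theta)$ on $\cP$, and define the non-negative functions
\begin{align*}
  W(\theta)=D(\pi,\theta),\qquad V(\theta)=D(\hth,\theta)-W(\theta),\qquad U=V+W^2.
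\end{align*}
The first lemma collects the properties of the projection $\pi$.

\begin{lemma}\label{lem:geo}
Suppose that Assumption~\ref{ass:R} holds. There is a constant $\chi$, depending only on $X$, such that for all $\theta\in(0,\infty)^d$:
\begin{enumerate}
\item[(a)] $D(p,\theta)\ge D(p,\pi)+W(\theta)$ for all $p\in\cP$.
\item[(b)] $\|\theta-\pi\|\le\chi\rho(\theta)$.
\item[(c)] If $\ln\theta'=\ln\theta+X^T\mu+\Delta$ with $\mu\in\R^n$ and $\Delta\in\R^d$, then
\begin{align*}
  0\le V(\theta')-V(\theta)-\langle\pi-\hth,\Delta\rangle\le\sum_j\pi_j(\ee^{\Delta_j}-1-\Delta_j).
\end{align*}
\end{enumerate}
\end{lemma}

The second lemma bounds the change of $U$ in one step, in terms of
\begin{align*}
  Q(\theta)=\sigma^2\big(R(\pi)-R(\hth)\big)+\rho(\theta)^4\ge0.
\end{align*}

\begin{lemma}\label{lem:step}
Suppose that Assumptions~\ref{ass:phi}--\ref{ass:R} hold, and let $M>0$. There are $\bar\alpha,C_M>0$ with the following property. Let $\theta=w^{\odot2}$ be positive with $U(\theta)\le M$, let $0\le\alpha\le\bar\alpha$, and put $\theta'=(w-\phi(\alpha\nabla f(w,\xi)))^{\odot2}$. Then $\theta'$ is positive and
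\begin{align*}
  \E[U(\theta')]\le U(\theta)-\alpha^2Q(\theta)+C_M\alpha^{7/3}.
\end{align*}
Moreover, $q_M(\delta):=\inf\{Q(\theta):\delta\le U(\theta)\le M\}>0$ for every $\delta>0$.
\end{lemma}

All proofs are in Appendix~\ref{sec:proofs}. A supermartingale argument turns Lemma~\ref{lem:step} into our first main result.

\begin{theorem}\label{thm:select}
Suppose that Assumptions~\ref{ass:phi}--\ref{ass:R} hold, and apply \eqref{eq:scheme} to \eqref{eq:f} from a point $w_1$ without zero components. For every $\varepsilon\in(0,1)$ there are $\eta,T>0$, depending on $\varepsilon$, $w_1$, $\phi$ and the problem, such that the following holds for all deterministic step sizes $\alpha_k\ge0$ with $\sum_k\alpha_k^{7/3}\le\eta$.
\begin{enumerate}
\item[(a)] If $\sum_k\alpha_k^2=\infty$, then $\Prob(w_k^{\odot2}\to\hth)\ge1-\varepsilon$.
\item[(b)] If $\sum_{k\le K}\alpha_k^2\ge T$, then $\Prob(\|w_{K+1}^{\odot2}-\hth\|\le\varepsilon)\ge1-\varepsilon$.
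\end{enumerate}
\end{theorem}

In this situation we say that the scheme \emph{selects} $\hth$. Two standard choices of step size are covered at once.

\begin{corollary}\label{cor:steps}
Under the conditions of Theorem~\ref{thm:select}, the step sizes $\alpha_k=\beta/\sqrt k$ give $\Prob(w_k^{\odot2}\to\hth)\to1$ as $\beta\to0$. For $K$ steps of constant size $\beta/\sqrt K$ and any $\varepsilon>0$,
\begin{align*}
  \lim_{\beta\to\infty}\limsup_{K\to\infty}\Prob\big(\|w_{K+1}^{\odot2}-\hth\|>\varepsilon\big)=0.
\end{align*}
\end{corollary}

\begin{remark}\label{rem:cutoff}
The gradient of \eqref{eq:f} is only locally Lipschitz continuous, but the effect also occurs under the assumptions of the non-convex theorem of \citet{wes}. Given $\varepsilon$ and $w_1$, the iterates stay in a ball $\|w\|<r_0$ on the favorable events in the proof of Theorem~\ref{thm:select}. Choose a smooth $\omega\colon\R^d\to[0,1]$ that equals one on this ball and zero for $\|w\|\ge2r_0$. Replacing $f$ by $\omega f+(1-\omega)(\|w\|^2+\sigma^2)$ preserves the conclusions, and the new stochastic gradients are uniformly Lipschitz continuous. For small step sizes, an update has length at most $r_0$ if $\|w\|\le2r_0$, and it increases no $|w_j|$ if $2r_0\le\|w\|\le3r_0$. Hence $\|w_k\|\le3r_0$ for all $k$, which gives their moment bound. Their step size $1/\sqrt K$ is obtained by absorbing $\beta$ into $f$.
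\end{remark}

\section{Sample Complexity}
We now take $X$ random. \emph{With high probability} means with a probability over $X$ that tends to one as $d\to\infty$, uniformly in $n$, $s$, $\lambda$ and the label errors within the stated ranges. The lower bounds depend on the existence of interpolants that are spread over many irrelevant features.

\begin{lemma}\label{lem:depth}
Suppose that Assumption~\ref{ass:design} holds with $|x|\le B$. There are $c_0,c_1\in(0,1)$, depending only on $B$, such that for each set $S$ of at most $d/2$ indices the following holds with probability at least $1-\ee^{-n}$. Whenever $t>0$ and $z\in\R^n$ satisfy
\begin{align*}
  n\le c_0d\ee^{-2t^2},\qquad\|z\|\le t,\qquad\|z\|_\infty\le\frac1{2B},
\end{align*}
every closed half-space containing $z$ contains $X_j$ for at least $c_1d\ee^{-t^2}$ indices $j\notin S$. Moreover, $z=Xp$ for some $p\ge0$ that vanishes on $S$ and has $\|p\|_1=1$ and $\|p\|_\infty\le\ee^{t^2}/(c_1d)$.
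\end{lemma}

Our second main result treats uncorrupted mean labels.

\begin{theorem}\label{thm:clean}
Suppose that Assumption~\ref{ass:design} holds and that $\lambda\ge0$. Let $1\le s\le d/2$, let $\theta^*$ have $s$ entries equal to $1/s$ and all others zero, and let $y=X\theta^*$. Put $m=s+\lambda^2$ and
\begin{align*}
  \nex=m\ln\Big(1+\frac dm\Big),\qquad\nap=m\ln\Big(1+\frac{s^{1/3}d^{2/3}}m\Big).
\end{align*}
For $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\varepsilon$ and the law of $x$, such that each of the following holds with high probability.
\begin{enumerate}
\item[(a)] If $n\ge C\nex$, then $\theta^*$ is the unique minimizer of $R$ on $\cP$.
\item[(b)] If $\ln^2d\le n\le c\nex$, then $\theta^*$ is not a minimizer.
\item[(c)] If $n\ge C\nap$, then every minimizer has $\|\hth-\theta^*\|\le\varepsilon\|\theta^*\|$.
\item[(d)] If $\ln^2d\le n\le c\nap$, then every minimizer has $\|\hth-\theta^*\|\ge(1-\varepsilon)\|\theta^*\|$.
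\end{enumerate}
On the same events, Assumption~\ref{ass:R} holds in case (a), and in all cases if $\lambda>0$.
\end{theorem}

Spreading the weights is harmful in Theorem~\ref{thm:clean}, but it helps when the labels contain fixed errors that must be interpolated.

\begin{theorem}\label{thm:noisy}
Suppose that Assumption~\ref{ass:design} holds. Let $\theta^*=(1,0,\dots,0)^T$ and $y=X\theta^*+\nu$, where $\nu$ is deterministic with $\|\nu\|^2=n$. There are $c,C>0$, depending only on the law of $x$, such that for $d^{2/3}\le n\le cd$ each of the following holds with high probability.
\begin{enumerate}
\item[(a)] If $\lambda\ge d^{1/2}n^{-1/4}$, then Assumption~\ref{ass:R} holds and
\begin{align*}
  \|\hth-\theta^*\|^2\le C\Big(\frac d{n^{3/2}}+\frac nd\Big)\ln^2d.
\end{align*}
\item[(b)] If $\lambda=0$ and $x$ has a density, then Assumption~\ref{ass:R} holds and $\|\hth-\theta^*\|^2\ge c/\ln d$.
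\end{enumerate}
\end{theorem}

We finally compare the two functions in \eqref{eq:softhard} at the level $\gamma=d^{-1/2}$, which limits the Euclidean length of an update to one. For positively skewed noise, $\lambda$ is then a positive multiple of $\sqrt d$ for soft clipping and zero for hard clipping. Theorems~\ref{thm:select}, \ref{thm:clean} and~\ref{thm:noisy} with $s=1$ give the following.

\begin{corollary}\label{cor:sep}
Suppose that Assumptions~\ref{ass:noise} and~\ref{ass:design} hold with $\E[\zeta|\zeta|]>0$. Let $\gamma=d^{-1/2}$, $\theta^*=(1,0,\dots,0)^T$ and $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $\varepsilon$ and the laws of $x$ and $\zeta$, such that each of the following holds with high probability.
\begin{enumerate}
\item[(a)] Let $y=X\theta^*$. SGD and hard clipping select $\theta^*$ if $n\ge C\ln d$. Soft clipping selects a different point if $\ln^2d\le n\le cd$. Its test error is at least $1-\varepsilon$ if $\ln^2d\le n\le cd^{2/3}$, and at most $\varepsilon$ if $n\ge Cd^{2/3}$.
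\item[(b)] Let $y$ be as in Theorem~\ref{thm:noisy}, let $x$ have a density, and let $n=\lceil d^{4/5}\rceil$. Soft clipping selects a point with test error at most $Cd^{-1/5}\ln^2d$. SGD and hard clipping select a point with test error at least $c/\ln d$.
\end{enumerate}
\end{corollary}

\section{Conclusions}
The optimization guarantees that soft-clipping schemes share with SGD do not extend to the quality of the solution. In the quadratically parameterized model with skewed features and noise, the second-order term adds an $\ell_{3/2}$ penalty that survives as the steps vanish. Its cost in sample complexity is determined here up to constants, and it can also reduce overfitting. Soft and hard clipping are therefore not equivalent.

The results have limits. If the noise is symmetric, then $\lambda=0$ and the penalty is that of SGD. We do not treat negative coefficients $\lambda b_j$, for which $R$ is not convex. How small the steps must be depends on the data, and we have not quantified this. The lower bounds concern the point selected in the long run, so they do not cover early stopping.

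\appendix

\section{Elaboration on Proof Strategy}
In logarithmic coordinates, gradient methods for this model resemble mirror descent, see \citet{woodworth} and \citet{even}. This suggests $D(\hth,\theta)$ as a Lyapunov function. However, the noise increases it by order $\alpha^2$ per step, which is as large as the effect that we want to detect.

We therefore split it as $V+W$. The first-order part of the increment of $\ln\theta$ lies in the row space of $X$, so by Lemma~\ref{lem:geo}(c) it does not affect $V$. The unwanted noise term enters only $W$. Squaring $W$ multiplies that term by $2W$, which vanishes on $\cP$.

The limit $\hth$ may lie on the boundary of the orthant, so all estimates must be uniform up to that boundary. Lemma~\ref{lem:geo}(b) provides this, in the spirit of the bound of \citet{stewart} on scaled projections. Part (a) is the Pythagorean inequality of \citet{csiszar}. The supermartingale step follows \citet{rs}. Lemma~\ref{lem:depth} uses the half-space counting method for random polytopes, see \citet{guedon}.

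\section{Setting \& Assumptions}\label{sec:ass}
The Euclidean norm is $\|\cdot\|$ and the $\ell_p$ norm is $\|\cdot\|_p$. Logarithms and inequalities of vectors are understood component-wise. In the definition of $D$, a term with $p_j=0$ equals $\theta_j$, and a term with $p_j>0=\theta_j$ equals $+\infty$.

\begin{assumption}[Clipping function]\label{ass:phi}
The Borel function $\phi$ satisfies $|\phi(t)|\le|t|$ for all $t$, and $\phi(t)=t-\kappa t|t|+\cO(|t|^3)$ as $t\to0$ for some $\kappa\ge0$.
\end{assumption}

This implies $|t-\phi(t)|\le c_ht^2$ on $\R$ for some $c_h$, so \eqref{eq:scheme} belongs to the class of \citet{wes}.

\begin{assumption}[Noise]\label{ass:noise}
The $\xi_k$ are independent copies of $(i,\zeta)$, where $i$ is uniform on $\{1,\dots,n\}$ and $\zeta$ is a bounded variable, independent of $i$, with $\E[\zeta]=0$ and $\E[\zeta^2]=\sigma^2>0$.
\end{assumption}

\begin{assumption}[Penalty]\label{ass:R}
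The set $\cP$ is non-empty, $\lambda b_j\ge0$ for all $j$, and $R$ has exactly one minimizer $\hth$ on $\cP$.
\end{assumption}

\begin{assumption}[Random features]\label{ass:design}
The $x_{ij}$ are independent copies of a variable $x$ with $|x|\le B$, $\E[x]=0$, $\E[x^2]=1$ and $b:=\E[x|x|]>0$. They are independent of the $\xi_k$.
\end{assumption}

\section{Example Methods}\label{sec:examples}
\begin{example}
The function $\phi_{\mathrm{soft}}$ satisfies Assumption~\ref{ass:phi} with $\kappa=1/\gamma$. The logarithmic scheme $\phi(t)=\gamma\sign(t)\ln(1+|t|/\gamma)$ does so with $\kappa=1/(2\gamma)$.
\end{example}

\begin{example}
SGD, hard clipping, $\gamma\arctan(t/\gamma)$ and $\gamma\sin(t/\gamma)$ satisfy Assumption~\ref{ass:phi} with $\kappa=0$, for every $\gamma>0$.
\end{example}

\begin{example}
Let $\zeta$ equal $2$ with probability $1/3$ and $-1$ otherwise. Then $\lambda=2\kappa/3$. No noise needs to be injected in this case: $F$ is an ordinary finite sum in which each $x_i$ occurs with the three labels $y_i+2$, $y_i-1$ and $y_i-1$. A feature law with a density that satisfies Assumption~\ref{ass:design} is the standardized $\mathrm{Beta}(1,2)$ distribution, for which $b=5/27$.
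\end{example}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
The function $D(\cdot,\theta)$ is continuous, strictly convex and coercive on the orthant, so $\pi$ is well defined.

(a) The right derivative of $t\mapsto D(\pi+t(p-\pi),\theta)$ at zero is non-negative. It would be $-\infty$ if $p_j>0=\pi_j$ for some $j$. So there is no such $j$, and the derivative equals
\begin{align*}
  \sum_{j:\,\pi_j>0}(p_j-\pi_j)\ln\frac{\pi_j}{\theta_j}=D(p,\theta)-D(p,\pi)-D(\pi,\theta).
\end{align*}

(b) Put $h=\theta-\pi$. Let $\mathcal C$ be the closed cone of vectors $v$ such that $v_jh_j\ge0$ for all $j$, and $v_j=0$ whenever $h_j=0$. Suppose that $0\ne v\in\mathcal C\cap\ker X$. For small $t>0$, each component of $\pi+tv$ lies between $\pi_j$ and $\theta_j$, and at least one has moved towards $\theta_j$. Then $\pi+tv\in\cP$ and $D(\pi+tv,\theta)<D(\pi,\theta)$, which is impossible.

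Hence $\mathcal C\cap\ker X=\{0\}$. By compactness, $\|v\|\le\chi n^{-1/2}\|Xv\|$ on $\mathcal C$ for some $\chi$. There are at most $3^d$ such cones, so one $\chi$ serves for all of them. Now take $v=h$ and note that $Xh=X\theta-y$.

(c) We have $V(\theta)=\max_{p\in\cP}\{D(\hth,\theta)-D(p,\theta)\}$. When $\theta$ is replaced by $\theta'$, the expression in braces increases by
\begin{align*}
  \langle p-\hth,X^T\mu+\Delta\rangle=\langle p-\hth,\Delta\rangle.
\end{align*}
Taking $p=\pi$ gives the lower bound. By (a), the expression in braces at $\theta$ is at most $V(\theta)-D(p,\pi)$. The upper bound therefore follows from
\begin{align*}
  \sup_{p\ge0}\{\langle p,\Delta\rangle-D(p,\pi)\}=\sum_j\pi_j(\ee^{\Delta_j}-1).
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Constants in this proof may depend on $M$, $\phi$ and the problem, but not on $w$, $\xi$ or $\alpha$. Write $\rho=\rho(\theta)$.

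By Lemma~\ref{lem:geo}(a), $D(\hth,\pi)\le V(\theta)\le M$. Also $D(\hth,\theta)=V(\theta)+W(\theta)\le M+\sqrt M$. So $\theta$ and $\pi$ both lie in the compact convex set
\begin{align*}
  \cK=\{p\ge0:D(\hth,p)\le M+\sqrt M\}.
\end{align*}
On $\cK$, the components $p_j$ with $\hth_j>0$ are bounded away from zero, so $D(\hth,\cdot)$ is Lipschitz continuous there. Parts (a) and (b) of Lemma~\ref{lem:geo} give $W(\theta)\le D(\hth,\theta)-D(\hth,\pi)\le C\rho$. On the other hand, $D(\pi,\theta)\ge\sum_j(\pi_j-\theta_j)^2/(2\max(\pi_j,\theta_j))$ and $\rho\le C\|\theta-\pi\|$. Thus
\begin{align}\label{eq:W}
  c\rho^2\le W(\theta)\le C\rho.
\end{align}

Next we expand one step. Put $\rho_i=\langle x_i,\theta\rangle-y_i$ and $r=\rho_i-\zeta$. Then $r$ is bounded, $|\rho_i|\le\sqrt n\rho$, and $\partial_jf=rx_{ij}w_j$. Hence $\theta'_j=\theta_j(1-z_j)^2$, where
\begin{align*}
  z_j=\frac{\phi(\alpha rx_{ij}w_j)}{w_j}
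  =\alpha rx_{ij}-\kappa\alpha^2r|r|\,x_{ij}|x_{ij}|\sqrt{\theta_j}+\cO(\alpha^3).
\end{align*}
The remainder is at most $C\alpha^3w_j^2$, so it is uniform also for small $w_j$. For small $\bar\alpha$ we have $|z_j|\le\frac12$. Then $\theta'$ is positive, and $2\ln(1-z)=-2z-z^2+\cO(|z|^3)$ yields
\begin{align}\label{eq:log}
\begin{split}
  \ln\theta'&=\ln\theta-2\alpha rx_i-\alpha^2\psi+\cO(\alpha^3),\\
  \psi_j&=r^2x_{ij}^2-2\kappa r|r|\,x_{ij}|x_{ij}|\sqrt{\theta_j}.
\end{split}
\end{align}
Since $r=-\zeta+\cO(\rho)$ and $\zeta$ is independent of $i$,
\begin{align*}
  \E[\psi_j]=\sigma^2a_j+2\kappa\E[\zeta|\zeta|]\,b_j\sqrt{\theta_j}+\cO(\rho)=\sigma^2\partial_jR(\theta)+\cO(\rho).
\end{align*}

The vector $-2\alpha rx_i$ is in the range of $X^T$. Lemma~\ref{lem:geo}(c) therefore gives
\begin{align}\label{eq:dV}
  V(\theta')-V(\theta)=-\alpha^2\langle\pi-\hth,\psi\rangle+\cO(\alpha^3).
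\end{align}
The function $R$ is convex on the orthant and its gradient is bounded on $\cK$. Using Lemma~\ref{lem:geo}(b) twice, we find
\begin{align*}
  \langle\pi-\hth,\nabla R(\theta)\rangle
  &\ge\langle\theta-\hth,\nabla R(\theta)\rangle-C\rho\\
  &\ge R(\theta)-R(\hth)-C\rho\ge R(\pi)-R(\hth)-C'\rho.
\end{align*}
Consequently,
\begin{align}\label{eq:EV}
  \E[V(\theta')]\le V(\theta)-\alpha^2\sigma^2\big(R(\pi)-R(\hth)\big)+C(\alpha^2\rho+\alpha^3).
\end{align}

We turn to $W$. By \eqref{eq:log} and $X\hth=y$,
\begin{align*}
  D(\hth,\theta')-D(\hth,\theta)=-2\alpha r\langle x_i,\theta-\hth\rangle+\cO(\alpha^2)=-2\alpha r\rho_i+\cO(\alpha^2).
\end{align*}
By \eqref{eq:dV}, the same expansion holds for $W(\theta')-W(\theta)$. As $\E[r\rho_i]=\rho^2$, we obtain from \eqref{eq:W} that
\begin{align}\label{eq:EW}
\begin{split}
  \E[W(\theta')^2]-W(\theta)^2
  &\le2W(\theta)(-2\alpha\rho^2+C\alpha^2)+C(\alpha^2\rho^2+\alpha^4)\\
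  &\le-4c\alpha\rho^4+C'(\alpha^2\rho+\alpha^4).
\end{split}
\end{align}
Now add \eqref{eq:EV} and \eqref{eq:EW}. Since $\alpha^2\rho=(\alpha\rho^4)^{1/4}(\alpha^{7/3})^{3/4}$, Young's inequality bounds all error terms by $3c\alpha\rho^4+C_M\alpha^{7/3}$. For $\bar\alpha\le c$ we have $c\alpha\rho^4\ge\alpha^2\rho^4$, which proves the stated inequality.

Finally, consider a sequence of points with $U\le M$ and $Q\to0$. Their projections lie in the compact set $\cK\cap\cP$, and $R(\pi)\to R(\hth)$. By uniqueness $\pi\to\hth$, and by Lemma~\ref{lem:geo}(b) also $\theta\to\hth$. Hence $V+W=D(\hth,\theta)\to0$, so $U\to0$. This shows that $q_M(\delta)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Write $U_k=U(w_k^{\odot2})$ and $Q_k=Q(w_k^{\odot2})$, and set $M=3(U_1+1)/\varepsilon$. Since $D(\hth,\theta)\le U(\theta)+U(\theta)^{1/2}$, there is $\delta\in(0,1)$ such that $U(\theta)\le\delta$ implies $\|\theta-\hth\|\le\varepsilon$. Put $\delta'=\varepsilon\delta/6$, and choose $\eta$ with $\eta^{3/7}\le\bar\alpha$ and $C_M\eta\le\delta'$.

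Let $\tau$ be the first $k$ with $U_k>M$. By Lemma~\ref{lem:step}, the iterates have no zero components up to time $\tau$, and both
\begin{align*}
  Z_k=U_{k\wedge\tau}+C_M\sum_{l\ge k\wedge\tau}\alpha_l^{7/3}
  \qquad\text{and}\qquad
  Y_k=Z_k+\sum_{l<k\wedge\tau}\alpha_l^2Q_l
\end{align*}
are non-negative supermartingales that start at most at $U_1+1$. The maximal inequality gives $\Prob(\tau<\infty)\le\varepsilon/3$.

(a) Both supermartingales converge almost surely. So, almost surely on $\{\tau=\infty\}$, the sequence $U_k$ converges and $\sum_k\alpha_k^2Q_k<\infty$. If the limit of $U_k$ were positive, Lemma~\ref{lem:step} would bound $Q_k$ away from zero for large $k$, contradicting $\sum_k\alpha_k^2=\infty$. Hence $U_k\to0$ and $w_k^{\odot2}\to\hth$.

(b) Let $\tau'$ be the first $k<\tau$ with $U_k\le\delta'$. On the event $\{\tau=\infty,\ \tau'>K\}$ we have $Y_{K+1}\ge q_M(\delta')T$. By Markov's inequality this event has probability at most $\varepsilon/3$ if $T$ is large.

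On $\{\tau'<\infty\}$ we have $Z_{\tau'}\le2\delta'$. By the maximal inequality, $Z_k$ exceeds $\delta$ at some $k\ge\tau'$ with probability at most $2\delta'/\delta=\varepsilon/3$. Outside these two events and $\{\tau<\infty\}$, we have $U_{K+1}\le\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:steps}]
For $\alpha_k=\beta/\sqrt k$ we have $\sum_k\alpha_k^2=\infty$ and $\sum_k\alpha_k^{7/3}=\cO(\beta^{7/3})$. For the constant step size, set $\alpha_k=0$ for $k>K$. The two sums are then $\beta^2$ and $\beta^{7/3}K^{-1/6}$. In both cases Theorem~\ref{thm:select} applies.
\end{proof}

The remaining proofs use two standard results.
\begin{enumerate}
\item[(VC)] For $d'$ independent, identically distributed points in $\R^n$, with probability at least $1-\ee^{-n}$, the empirical and true probabilities of all closed half-spaces differ by at most $C\sqrt{n/d'}$, with an absolute constant $C$. This is \citet[Theorem~8.3.23]{vershynin} combined with the bounded differences inequality.
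\item[(E)] Let $\cT$ be a subset of the unit sphere of $\R^d$, and let $\omega(\cT)=\E[\sup_{h\in\cT}\langle g,h\rangle]$ with $g$ standard Gaussian. Under Assumption~\ref{ass:design}, if $n\ge C\omega(\cT)^2$, then $\cT\cap\ker X=\emptyset$ with probability at least $1-2\ee^{-cn}$. Here $c$ and $C$ depend only on $B$ \citep[Theorem~9.4.7]{vershynin}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
Let $Z\in\R^n$ be distributed like a column of $X$, and fix $z$ as in the statement. Define $\tilde\Prob$ by the density $\prod_i(1+z_iZ_i)$, whose factors lie in $[\frac12,\frac32]$. Under $\tilde\Prob$ the $Z_i$ are independent with means $z_i$ and variances at least $\frac12$, and $|Z_i-z_i|\le2B$.

For a unit vector $\mu$, the variable $Y=\langle\mu,Z-z\rangle$ thus has $\tilde\E[Y]=0$, $\tilde\E[Y^2]\ge\frac12$ and $\tilde\E[Y^4]\le48B^4$. The Cauchy--Schwarz and H\"older inequalities give
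\begin{align*}
  \tilde\Prob(Y\ge0)\ge\frac{(\tilde\E|Y|)^2}{4\tilde\E[Y^2]}\ge\frac{\tilde\E[Y^2]^2}{4\tilde\E[Y^4]}\ge\frac1{768B^4}.
\end{align*}
The density has second moment $\prod_i(1+z_i^2)\le\ee^{t^2}$. By Cauchy--Schwarz again, $\Prob(Y\ge0)\ge4c_1\ee^{-t^2}$, where $4c_1=(768B^4)^{-2}$. So every closed half-space containing $z$ has at least this probability.

Apply (VC) to the columns outside $S$, of which there are at least $d/2$. The resulting event does not depend on $t$ or $z$. If $c_0$ is small, the error in (VC) is at most $2c_1\ee^{-t^2}$, and the first claim follows.

Let $k=\lceil c_1d\ee^{-t^2}\rceil$. Consider the compact convex set of all $Xp$ with $0\le p_j\le1/k$, $\sum_jp_j=1$ and $p=0$ on $S$. For each $\mu\ne0$ it contains an average of $k$ columns with $\langle\mu,X_j\rangle\ge\langle\mu,z\rangle$. So no hyperplane separates $z$ strictly from this set, and $z$ belongs to it.
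\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clean}]
Let $S$ be the support of $\theta^*$, and note that $\|\theta^*\|=s^{-1/2}$. We use that $m\mapsto m\ln(1+N/m)$ is increasing for each $N>0$, and that
\begin{align}\label{eq:elem}
  \frac u{1+u}\le\ln(1+u)\le\frac u{\sqrt{1+u}},\qquad u\ge0.
\end{align}
In particular $\nex\ge\nap\ge\frac23\ln d$. In all four cases $n$ is therefore at least a large multiple of $\ln d$ when $d$ is large. By Hoeffding's inequality, with high probability,
\begin{align}\label{eq:ab}
  \tfrac12\le a_j\le2\quad\text{and}\quad\tfrac b2\le b_j\le2\qquad\text{for all }j.
\end{align}
We work on this event. Then $R$ is convex and coercive, and strictly convex if $\lambda>0$. Together with (a), this proves the last sentence of the theorem.

\emph{A width estimate.} For $q\in\{2,3\}$, its conjugate exponent $q'$ and $N>0$, let
\begin{align*}
  \cT_{q,N}=\{h\in\R^d:\|h\|_1\le\sqrt m,\ \|h\|_{q'}\le\sqrt N\,d^{-1/q}\}.
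\end{align*}
For $t\ge0$ we have $\langle g,h\rangle\le t\|h\|_1+\|(|g|-t)_+\|_q\|h\|_{q'}$ and $\E[(|g_1|-t)_+^q]\le2\ee^{-t^2/2}$. With $t^2=q\ln(1+N/m)$ and \eqref{eq:elem}, this gives
\begin{align}\label{eq:width}
  \omega(\cT_{q,N})\le t\sqrt m+2\sqrt N\,\ee^{-t^2/(2q)}\le C\sqrt{m\ln(1+N/m)}.
\end{align}

(a) Suppose that $\theta\in\cP$, $R(\theta)\le R(\theta^*)$ and $h=\theta-\theta^*\ne0$. By convexity $\langle\nabla R(\theta^*),h\rangle\le0$. Since $h_j\ge0$ outside $S$,
\begin{align*}
  \frac12\sum_{j\notin S}|h_j|\le\sum_{j\in S}\Big(a_j+\frac{\lambda b_j}{\sqrt s}\Big)|h_j|\le2(\sqrt s+\lambda)\|h\|.
\end{align*}
Hence $\|h\|_1\le C\sqrt m\|h\|$. So $h/\|h\|$ is a unit vector of $\ker X$ in a constant multiple of $\cT_{2,d}$. By \eqref{eq:width} and (E), with high probability there is no such vector.

(c) If $\lambda^2\le s$, then
\begin{align*}
  \nex\le2s\ln(1+d/s)\le3s\ln\big(1+(d/s)^{2/3}\big)\le3\nap,
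\end{align*}
and (a) applies. Otherwise $R(\hth)\le R(\theta^*)\le4\lambda/\sqrt s$. By \eqref{eq:ab}, the vector $h=\sqrt s(\hth-\theta^*)$ then satisfies $\|h\|_1\le C\sqrt m$ and $\|h\|_{3/2}\le Cs^{1/6}$. If $\|h\|>\varepsilon$, then $h/\|h\|$ is a unit vector of $\ker X$ in $(C/\varepsilon)\cT_{3,N}$ with $N=s^{1/3}d^{2/3}$. This is again excluded by \eqref{eq:width} and (E).

\emph{A competing interpolant.} Let $n\ge\ln^2d$, and fix $t>0$ with $n\le c_0d\ee^{-2t^2}$. Then $t^2\le\ln d\le\sqrt n$. The variables $\sqrt s\,y_i$ are independent, with second moment one and fourth moment at most $3B^4$. Hoeffding's inequality gives
\begin{align*}
  \Prob\Big(\max_i|\sqrt s\,y_i|>\frac{\sqrt n}{Bt}\Big)\le2n\exp\Big(-\frac{\sqrt n}{2B^4}\Big).
\end{align*}
By Chebyshev's inequality, also $s\|y\|^2\le4n$ with high probability. So Lemma~\ref{lem:depth} applies to $z=\frac t2\sqrt{s/n}\,y$. After rescaling, it gives with high probability a point $\tilde\theta\in\cP$ that vanishes on $S$ and satisfies
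\begin{align}\label{eq:comp}
  \|\tilde\theta\|_1=\frac2t\sqrt{\frac ns},\qquad\|\tilde\theta\|_\infty\le\frac{\ee^{t^2}}{c_1d}\|\tilde\theta\|_1.
\end{align}

(b) Take $t^2=\frac14\ln(1+d/m)$ and write $n=\delta\nex=4\delta t^2m$. By \eqref{eq:elem}, $d\ee^{-2t^2}\ge\nex$, so \eqref{eq:comp} is available for $\delta\le c_0$. Using $b\le1$ and $1+\lambda/\sqrt s\ge\sqrt{m/s}$, we get
\begin{align*}
  \langle\nabla R(\theta^*),\tilde\theta-\theta^*\rangle\le2\|\tilde\theta\|_1-\frac b2\Big(1+\frac\lambda{\sqrt s}\Big)\le\Big(8\sqrt\delta-\frac b2\Big)\sqrt{\frac ms}.
\end{align*}
This is negative for small $\delta$, so $\theta^*$ is not a minimizer.

(d) Put $N=s^{1/3}d^{2/3}\le d$, $m_0=\min(m,N)$ and $t^2=\frac14\ln(1+N/m_0)$, and let $n_0=4t^2m_0$. Since $\nap\le N$, we have $n_0\ge\nap\ln2$. Thus $\delta=n/n_0$ is as small as we wish if $c$ is small. By \eqref{eq:elem}, $d\ee^{-2t^2}\ge n_0$, so \eqref{eq:comp} is available. It gives $\|\tilde\theta\|_1=4\sqrt{\delta m_0/s}$ and
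\begin{align*}
  \sum_j\tilde\theta_j^{3/2}\le\|\tilde\theta\|_1\|\tilde\theta\|_\infty^{1/2}
  \le\frac{C\delta^{3/4}}{\sqrt s}\Big(\frac{m_0}N\Big)^{3/4}\Big(1+\frac N{m_0}\Big)^{1/8}\le\frac{2C\delta^{3/4}}{\sqrt s}.
\end{align*}
Therefore $R(\hth)\le R(\tilde\theta)\le C\sqrt\delta(1+\lambda/\sqrt s)$. On the other hand, with $\ell=\sum_{j\in S}\hth_j$, Jensen's inequality gives
\begin{align*}
  R(\hth)\ge\frac\ell2+\frac{b\lambda\ell^{3/2}}{3\sqrt s}\ge\frac b3\min(\ell,\ell^{3/2})\Big(1+\frac\lambda{\sqrt s}\Big).
\end{align*}
So $\ell\le\varepsilon$ for small $\delta$. By Cauchy--Schwarz on $S$, $\|\hth-\theta^*\|\ge(1-\ell)/\sqrt s\ge(1-\varepsilon)\|\theta^*\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
With high probability, \eqref{eq:ab} holds and Lemma~\ref{lem:depth} applies with $t=1/(2B)$ to all the sets $S=\{j\}$ at once. We work on this event and put $\delta=\sqrt n/d$. The lemma has two consequences for each $j$.
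\begin{enumerate}
\item[(i)] Every $v\in\R^n$ with $\|v\|\le(B+1)\sqrt n$ equals $X\theta$ for some $\theta\ge0$ with $\theta_j=0$ and $\|\theta\|_\infty\le C\delta$.
\item[(ii)] For every $\mu\in\R^n$, at least $c'd$ indices $l\ne j$ satisfy $\langle X_l,\mu\rangle\ge\|\mu\|/(2B)$, where $c'>0$ depends only on $B$.
\end{enumerate}
In particular $\cP\ne\emptyset$. We also use that, for any vector $u$ independent of $X_j$, Hoeffding's inequality gives
\begin{align}\label{eq:hoeff}
  |\langle X_j,u\rangle|\le2B\sqrt{\ln d}\,\|u\|
\end{align}
with probability at least $1-2d^{-2}$. It is applied at most $3d$ times below, so with high probability it holds in all these instances.

(a) Assumption~\ref{ass:R} follows from strict convexity and coercivity. The hypothesis on $\lambda$ says that $\lambda\sqrt\delta\ge1$. Note also that $\delta\ln d\le1$ and $\lambda\ge1$.

Put $v^{(1)}=\nu$ and $v^{(j)}=y$ for $j\ge2$. Let $\theta^{(j)}$ minimize $R$ subject to $\theta\ge0$, $\theta_j=0$ and $X\theta=v^{(j)}$. The constraints are linear, so there is a multiplier $\mu^{(j)}$ with
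\begin{align}\label{eq:kkt}
  \partial_lR(\theta^{(j)})\ge\langle X_l,\mu^{(j)}\rangle\quad\text{for }l\ne j,\quad\text{with equality if }\theta^{(j)}_l>0.
\end{align}
We take the multiplier of least norm, and set $\mu^{(j)}=0$ if the problem is infeasible or if $b_l\le0$ for some $l\ne j$. Then $\mu^{(j)}$ is independent of $X_j$.

By (i), $R(\theta^{(j)})\le Cd(\delta+\lambda\delta^{3/2})\le2Cd\lambda\delta^{3/2}$. Moreover $R(\hth)\le R(\theta^{(2)})$. For $\theta=\hth$ and for each $\theta=\theta^{(j)}$, we get from this and H\"older's inequality that
\begin{align}\label{eq:mass}
  \sum_l\theta_l^{3/2}\le Cd\delta^{3/2},\qquad\sum_l\theta_l^{1/2}\le Cd\delta^{1/2}.
\end{align}
Among the indices given by (ii) for $\mu^{(j)}$, there is thus one with $\theta^{(j)}_l\le C\delta$. For this index, \eqref{eq:kkt} yields $\|\mu^{(j)}\|\le C\lambda\sqrt\delta$. By \eqref{eq:hoeff},
\begin{align}\label{eq:loo}
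  |\langle X_j,\mu^{(j)}\rangle|\le C\lambda\sqrt{\delta\ln d}\qquad\text{for all }j.
\end{align}

We first bound $\hth_j$ for $j\ge2$. Let $\theta^\circ$ be $\hth$ with its $j$th component set to zero. Convexity and \eqref{eq:kkt} give
\begin{align*}
  R(\theta^\circ)\ge R(\theta^{(j)})+\langle\mu^{(j)},X(\theta^\circ-\theta^{(j)})\rangle\ge R(\hth)-\hth_j\langle X_j,\mu^{(j)}\rangle.
\end{align*}
Since $R(\hth)-R(\theta^\circ)\ge\frac23\lambda b_j\hth_j^{3/2}$, it follows from \eqref{eq:loo} that $\hth_j\le C\delta\ln d$. With \eqref{eq:mass} we obtain
\begin{align}\label{eq:off}
  \sum_{j\ge2}\hth_j^2\le Cd\delta^2\sqrt{\ln d}=C\frac nd\sqrt{\ln d}.
\end{align}

For the first component, let $\bar\theta=\theta^*+\theta^{(1)}\in\cP$ and $h=\hth-\bar\theta$. Then $Xh=0$ and $h_1=\hth_1-1$. Optimality of $\hth$ gives $\langle\nabla R(\hth),h\rangle\le0$. By \eqref{eq:kkt}, $(\partial_lR(\bar\theta)-\langle X_l,\mu^{(1)}\rangle)h_l\ge0$ for $l\ge2$. Hence, using \eqref{eq:loo},
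\begin{align*}
  \langle\nabla R(\hth)-\nabla R(\bar\theta),h\rangle
  &\le\langle X^T\mu^{(1)}-\nabla R(\bar\theta),h\rangle\\
  &\le\big(\langle X_1,\mu^{(1)}\rangle-a_1-\lambda b_1\big)h_1\le C\lambda|h_1|.
\end{align*}
The left-hand side equals $\lambda\sum_lb_lh_l^2/(\hth_l^{1/2}+\bar\theta_l^{1/2})$, with the sum taken over $h_l\ne0$. Cauchy--Schwarz and \eqref{eq:mass} therefore give
\begin{align*}
  \Big(\sum_{l\ge2}|h_l|\Big)^2\le Cd\sqrt\delta\,|h_1|.
\end{align*}
Next, $\langle X_1,Xh\rangle=0$ and \eqref{eq:hoeff} with $u=X_1$ imply
\begin{align*}
  \|X_1\|\,|h_1|\le2B\sqrt{\ln d}\sum_{l\ge2}|h_l|.
\end{align*}
As $\|X_1\|^2=na_1\ge n/2$, we conclude that $|h_1|\le Cn^{-1}d\sqrt\delta\ln d$. That is, $h_1^2\le Cdn^{-3/2}\ln^2d$. Together with \eqref{eq:off}, this proves (a).

(b) Minimizing $R$ on $\cP$ is now a linear program with a finite optimum. Let $\mu$ be a dual solution. Every minimizer is supported in $J=\{j:\langle X_j,\mu\rangle=a_j\}$.

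Since $x$ has a density, the vector $(X_j,a_j)=(X_j,\|X_j\|^2/n)$ lies in any given proper subspace of $\R^{n+1}$ with probability zero. So, almost surely, any $n+1$ of these vectors are linearly independent, which forces $|J|\le n$. Almost surely any $n$ columns of $X$ are linearly independent as well. Hence the minimizer is unique and has at most $n$ non-zero components.

Now $h=\hth-\theta^*$ has at most $n+1$ non-zero components and satisfies $Xh=\nu$. By \eqref{eq:hoeff} with $u=\nu$,
\begin{align*}
  n=\langle X^T\nu,h\rangle\le2B\sqrt{n\ln d}\,\|h\|_1\le2B\sqrt{n(n+1)\ln d}\,\|h\|.
\end{align*}
Thus $\|h\|^2\ge1/(8B^2\ln d)$.
\end{proof}

\end{document}
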